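# Minimax rates for Poisson intensities with interactions of bounded order via inequalities for nonnegative polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\mathbb L^2$ estimation of a Poisson intensity in $d$ variables which has interactions of order at most $k\ge2$ between a fixed number of bounded basis functions per variable. Let $n$ be the expected number of points and let $h=\lfloor k/2\rfloor$. We prove that the minimax risk, divided by the squared mean intensity, is at least a constant times
$$\min\left\{1,\ (d^h/n)^{1/2}+n^{-1/(k+1)},\ d^k/n\right\}.$$
For each fixed $k$, this lower bound is attained up to a power of $\ln d$, for all $n$ and all $d\ge k$. The gain over the parametric rate $d^k/n$ comes from nonnegativity alone. For even $k$, the oracle for subset selection does not realize this gain in any orthonormal family. The upper bound rests on two inequalities for the coefficient tensors of nonnegative polynomials.

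*Mathematics Subject Classification:* 62G05, 62C20, 60E15

*Key words or phrases:* Poisson process – Interaction models – Minimax risk – Nonnegative polynomials – Schatten norms

## 1. Introduction

We observe a Poisson process $N$ on a space $\mathbb X$, with intensity $s$ with respect to a finite measure $\mu$. We estimate $s$ in the norm $\|\cdot\|$ of $\mathbb L^2(\mu/\mu(\mathbb X))$. P. Reynaud-Bouret [15] proved oracle inequalities for penalized projection estimators in this setting, together with minimax lower bounds for localized bases. One of her examples is the additive model in $d$ variables. Its basis is not localized uniformly in $d$. This matters for the lower bounds, because localization is what keeps the perturbed intensities nonnegative. We ask how far the upper and lower bounds can be improved when $d$ is large and interactions are allowed.

Let $(\Omega,P)$ be a probability space. Let $\varphi_1,\dots,\varphi_p$ be centered orthonormal functions on $\Omega$, bounded by $\Phi$. Take $\mathbb X=\Omega^d$, and let $\mu$ be a positive multiple of $P^{\otimes d}$.

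**Definition 1.** *The model $S_k$ is the span of the products $\prod_{i\in I}\varphi_{j_i}(x_i)$ with $I\subset\{1,\dots,d\}$ and $0\le|I|\le k$. For $\rho>0$, let*
$$\mathcal A=\Big\{s\in S_k:\ s\ge0,\ \int s\,d\mu=\rho\,\mu(\mathbb X)\Big\},\qquad R(\mathcal A)=\inf_{\hat s}\sup_{s\in\mathcal A}\mathbb E\|\hat s-s\|^2 .$$

With Legendre polynomials on an interval, $S_1$ is an additive model of [15]. For $k=1$, nonnegativity amounts up to constants to an $\ell^1$ constraint on the coefficients, which is a classical situation. **We assume throughout that $d\ge k\ge2$**, and we write
$$n=\rho\,\mu(\mathbb X),\qquad h=\lfloor k/2\rfloor,\qquad L=1+\ln d .$$
The constants $c$, $C$ and those implied by $\lesssim$ depend only on $k$, $p$ and $\Phi$.

The projection estimator on $S_k$ has risk of order $\rho^2d^k/n$. The localization constant of the basis is of order $d^{k/2}$, so the argument of [15, Proposition 3] gives the lower bound $\rho^2\min(d^{-k},d^k/n)$. The two agree only when $n\gtrsim d^{2k}$. We close this gap up to logarithms:
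$$\rho^2\psi\ \lesssim\ R(\mathcal A)\ \lesssim\ L^{2k+2}\rho^2\psi,\qquad \psi=\min\Big\{1,\ \sqrt{\frac{d^h}{n}}+n^{-\frac1{k+1}},\ \frac{d^k}{n}\Big\}.\tag{1.1}$$
For $k\ge3$ there is thus a polynomially wide range of sample sizes on which $\psi$ does not depend on the dimension. No sparsity, rank or sup-norm assumption is made on $s$.

Several earlier works are related. L. Birgé [1] showed that $\mathbb L^2$ risks for Poisson processes depend in general on $\|s\|_\infty$. X. Jiang, G. Raskutti and R. Willett [8] studied the effect of positivity constraints in sparse Poisson inverse problems. The first term in the middle rate has the form known for trace-norm balls of matrices; see A. Rohde and A.B. Tsybakov [16].

The closest results concern *bounded* polynomials of low degree on the discrete cube. I. Dinur, E. Friedgut, G. Kindler and R. O'Donnell [3] showed that these essentially depend on few coordinates. A. Eskenazis and P. Ivanisvili [4] learned them from $O(\ln d)$ examples, and bounded their entropy with L. Streck [5]. Such conclusions fail under a one-sided constraint, as $(\sum x_i)^2/d$ shows.

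For nonnegative forms, G. Blekherman [2] proved that the volume radius is far larger than that of sums of squares as soon as the degree exceeds two. So one cannot reduce the problem to sums of squares. D. Kane [9] decomposed general Gaussian polynomials into polynomials of lower degree, with bounds much too large to yield sharp exponents. We know of no earlier result giving the rate (1.1) over the whole range of $n$.

Section 2 describes the estimator and its risk, and Section 3 gives the lower bound. Section 4 compares them with the oracle. Section 5 states the inequalities for nonnegative polynomials. The proofs are in Section 6, apart from a matrix lemma which is left to the appendix.

## 2. An estimator which uses nonnegativity

The main point is that relatively few test functions separate the elements of $\mathcal A$.

**Proposition 1.** *For every integer $1\le r\le d$, there is a finite subset $\mathcal T$ of the unit ball of $S_k$ such that $\ln|\mathcal T|\lesssim Lrd^h+r^k$ and, for all $s,s'\in\mathcal A$,*
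$$\|s-s'\|\lesssim \rho L^{k+1}r^{-1/2}+\max_{t\in\mathcal T}|\langle s-s',t\rangle| .$$

We combine these test functions with the median of means and the minimum distance principle, both of which are standard (see [11]). Let $K$ be the smallest odd integer with $K\ge3+\log_2|\mathcal T|$. Independent uniform marks split $N$ into independent Poisson processes $N^1,\dots,N^K$. Put
$$\hat\beta_t=\operatorname*{median}_{i\le K}\ \frac K{\mu(\mathbb X)}\int t\,dN^i,\qquad \tilde s\in\operatorname*{argmin}_{u\in\mathcal A}\ \max_{t\in\mathcal T}|\hat\beta_t-\langle u,t\rangle| .$$

**Theorem 1.** *For every integer $1\le r\le d$,*
$$\sup_{s\in\mathcal A}\mathbb E\|\tilde s-s\|^2\lesssim\rho^2\Big(\frac{L^{2k+2}}r+\frac{Lrd^h+r^k}n\Big).$$
*Moreover $R(\mathcal A)\lesssim L^{2k+2}\rho^2\psi$ for all $n>0$. The factor $L^{2k+2}$ can be omitted when $n\le d^h$ or $n\ge d^{k+1}$.*

*Remark.* The estimator uses the values of $\rho$ and $k$, and we do not claim that it can be computed in polynomial time. We do not know whether a logarithmic factor is necessary.

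## 3. A lower bound for the minimax risk

**Theorem 2.** *For all $n>0$, $R(\mathcal A)\gtrsim\rho^2\psi$.*

Two families of intensities are responsible for this bound. Averages of $r$ squares of degree $h$ provide about $rd^h$ free parameters. Random bounded polynomials in about $r$ variables provide $r^k$ parameters. Both families produce perturbations of squared norm about $\rho^2/r$. Proposition 1 shows that, up to logarithms, no other family is harder to estimate.

## 4. Comparison between the oracle and the minimax risk

Put $n_*=d^{h(k+1)/(k-1)}$. The rate has the following regimes. The third one reduces to a point when $k=2$.

| Expected number of points | Order of $\psi$ |
|---|---|
| $n\le d^h$ | $1$ |
| $d^h\le n\le n_*$ | $(d^h/n)^{1/2}$ |
| $n_*\le n\le d^{k+1}$ | $n^{-1/(k+1)}$ |
| $n\ge d^{k+1}$ | $d^k/n$ |

Consider now subset selection as in [15]. Given an orthonormal family $(e_\lambda)$ and a finite set $m$ of indices, let $\hat s_m$ be the projection estimator on the span of $\{e_\lambda,\lambda\in m\}$.

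**Proposition 2.** *For every finite or countable orthonormal family of $\mathbb L^2(\mu/\mu(\mathbb X))$, there is $s\in\mathcal A$ such that*
$$\inf_m\mathbb E\|\hat s_m-s\|^2\gtrsim\rho^2\min(1,d^{2h}/n).$$

For even $k$, the oracle is therefore no better in the worst case than the better of $0$ and the projection estimator on $S_k$. For every $k\ge2$, at $n=d^{2h}$, its worst risk is of order $\rho^2$, while $\tilde s$ achieves $C\rho^2L^{2k+2}d^{-1/2}$. By Theorem 2, the improvement obtained by $\tilde s$ is the largest possible up to logarithms.

## 5. Inequalities for nonnegative polynomials

### 5.1. Notation

Let $\mathcal P=\mathcal P_{k,d}$ be the set of multilinear polynomials $f$ of degree at most $k$ with $f\ge0$ on $[-1,1]^d$ and $f(0)=1$. Write
$$f(x)=1+\sum_{m=1}^k\langle T_m,x^{\otimes m}\rangle ,$$
where the tensor $T_m=T_m(f)$ is symmetric and vanishes when two indices coincide. Put
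$$\Delta_m=\{T_m(f)-T_m(f'):f,f'\in\mathcal P\}.$$

The $m$ positions of a tensor $w\in(\mathbb R^d)^{\otimes m}$ are called its *legs*, and $|w|$ is its Euclidean norm. A set $S$ of legs turns $w$ into a matrix, with rows indexed by the legs in $S$ and columns by the other legs. We denote the Schatten $q$-norm of this matrix by $\|w\|_{S,q}$ and its operator norm by $\|w\|_S$. The orthogonal projection on a subspace $E$ is $P_E$.

### 5.2. An inequality with two distinguished legs

**Definition 2.** *For a tensor $w$ of order $2\le m\le k$, let*
$$[w]=\max\big\{\|w\|_{S,q(S)}:\ |S|\le h,\ S\cap\{1,2\}\ne\emptyset\big\},$$
*where $q(S)=4$ if $\{1,2\}\subset S$ and $|S|\le h-1$, and $q(S)=\infty$ otherwise.*

One of $S$ and its complement always has at most $h$ elements. Hence
$$\|w\|_S\le[w]\quad\text{whenever $S$ contains exactly one of the legs }1,2.\tag{5.1}$$

**Theorem 3.** *For $f\in\mathcal P$ and every tensor $w$ of order $2\le m\le k$,*
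$$|\langle T_m(f),w\rangle|\lesssim L^k\,[w].$$

To prove it, we evaluate $f$ at a Gaussian vector whose covariance is built from $w$. For quadratic forms on the cube this device is familiar, see [13]. In higher degree it creates terms which are nonlinear in $w$. The norm $[\cdot]$ is chosen so that these terms are again bounded in the same norm.

### 5.3. An inequality with one free leg

**Theorem 4.** *Let $2\le m\le k$ and let $F$ be a subspace of $(\mathbb R^d)^{\otimes(m-1)}$. If $G$ is a standard Gaussian vector of $\mathbb R^d\otimes F$, then*
$$\mathbb E\sup_{f\in\mathcal P}|\langle T_m(f),G\rangle|\lesssim L^{k+1/2}\sqrt{\dim F+d^h}.$$

### 5.4. Consequence for the dimension

Theorem 3 applies to every pair of legs. It thereby confines all legs but one to a small space, and Theorem 4 will take care of the last leg.

**Proposition 3.** *Let $2\le m\le k$ and $1\le r\le d$ be integers. There is a family of at most $\exp(CLrd^h)$ pairs of subspaces $E\subset(\mathbb R^d)^{\otimes m}$, $F\subset(\mathbb R^d)^{\otimes(m-1)}$, with $\dim E\lesssim r^m$ and $\dim F\lesssim r^{m-1}$, such that every $U\in\Delta_m$ satisfies, for one of these pairs,*
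$$|U|\lesssim L^kr^{-1/2}+|P_EU|+|(I\otimes P_F)U| .$$

## 6. Proofs

### 6.1. Preliminaries

We use three classical facts.

**(H)** *Hypercontractivity* [10]. If $Q$ is a polynomial of degree at most $a$ in independent standard Gaussian variables or uniform signs, then $\|Q\|_q\le q^{a/2}\|Q\|_2$ for $q\ge2$.

**(K)** *The noncommutative Khintchine inequality* [12, 14]. For matrices $M_a$, independent standard Gaussian variables $g_a$ and $q\ge2$,
$$\Big(\mathbb E\big\|\textstyle\sum g_aM_a\big\|_q^q\Big)^{1/q}\le C\sqrt q\,\max\Big\{\big\|(\sum M_aM_a^T)^{1/2}\big\|_q,\ \big\|(\sum M_a^TM_a)^{1/2}\big\|_q\Big\}.$$

**(S)** *Sudakov's inequality* [10]. A bounded subset $A$ of a Euclidean space has a $\delta$-net of log-cardinality at most $C\delta^{-2}(\mathbb E\sup_{u\in A}|\langle u,G\rangle|)^2$, where $G$ is standard Gaussian.

We also need
$$\|t\|_4\lesssim\|t\|\lesssim\|t\|_1\qquad(t\in S_k).\tag{6.1}$$
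Write $t=t_0+\eta$ with $\eta=\sum_j\varphi_j(x_d)t_j$, where $t_0,\dots,t_p$ do not depend on $x_d$. Under $P^{\otimes d}$ we have $\mathbb Et_0^3\eta=0$, so $\mathbb Et^4\le\mathbb E(t_0^2+4\eta^2)^2$. Hence
$$\|t\|_4^2\le\|t_0\|_4^2+4p\Phi^2\sum_{j\ge1}\|t_j\|_4^2.$$
Induction on $d$ gives $\|t\|_4^2\le(4p\Phi^2)^k\|t\|^2$. Hölder's inequality gives the second half of (6.1).

In particular $\|s\|\lesssim\rho$ on $\mathcal A$. Applied to $\Omega=\{-1,1\}$, (6.1) shows that $|T_m(f)|\lesssim1$, and so $|f(x)|\lesssim(1+|x|)^k$ for $f\in\mathcal P$. Let $f(X)_-$ denote the negative part. By the Cauchy–Schwarz inequality,
$$\mathbb E\sup_{f\in\mathcal P}f(X)_-\lesssim1\quad\text{if}\quad\mathbb E|X|^{2k}\lesssim d^k\ \text{ and }\ \mathbb P(X\notin[-1,1]^d)\le d^{-k}.\tag{6.2}$$

Below, $g^1,g^2,\dots$ are independent standard Gaussian vectors of $\mathbb R^d$, and $\theta=cL^{-1/2}$ with $c$ small. If $y$ is the sum of some of the $g^i$ and the indices $a_1,\dots,a_b$ are distinct, Gaussian integration by parts gives, for any polynomial $Q$,
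$$\mathbb E[Q\,y_{a_1}\cdots y_{a_b}]=\mathbb E[\partial_{a_1}\cdots\partial_{a_b}Q].\tag{6.3}$$
Here $\partial_a=\sum_i\partial/\partial g^i_a$, the sum running over the vectors which make up $y$.

### 6.2. Nonnegative polynomials

#### 6.2.1. Proof of Theorem 3

Let $\Lambda$ be the supremum of $|\langle T_m(f),w\rangle|$ over $f\in\mathcal P$, $2\le m\le k$ and $[w]\le1$. It is finite, since $|w|\le\sqrt d\,\|w\|_{\{1\}}\le\sqrt d$. Fix such $f$, $m$ and $w$.

*1. A random point of the cube.* Put
$$z=(g^3,\dots,g^m),\qquad y=g^3+\dots+g^m,\qquad B=w(\cdot,\cdot,g^3,\dots,g^m).$$
Thus $B$ is a $d\times d$ matrix. Apply (K) to $g^m,\dots,g^3$ in turn, as in [7]. Each application attaches one leg to the rows or to the columns. By (5.1),
$$(\mathbb E\|B\|_q^q)^{1/q}\lesssim q^{k/2}\max_{1\in S,\,2\notin S}\|w\|_{S,q}\le q^{k/2}d^{k/q}.$$
Taking $q=2kL$ shows that the event $\mathcal G=\{\|B\|_\infty\le CL^{k/2}\}$ has probability at least $1-d^{-k}$.

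Let $|\lambda|\le cL^{-k/2}$. On $\mathcal G$, draw $\zeta$, given $z$, from the centered Gaussian law with covariance $2I+\lambda(B+B^T)$. This matrix lies between $0$ and $4I$. Put $X=\theta(\zeta+y)$ on $\mathcal G$ and $X=0$ elsewhere. Then (6.2) applies to $X$.

The tensors $T_e$ are symmetric and vanish on diagonals. So, by Wick's formula, $\mathbb E[f(X)\mid z]$ equals on $\mathcal G$ the polynomial
$$Q(z)=1+\sum_{e=1}^k\theta^e\sum_{0\le j\le e/2}c_{e,j}\lambda^j\langle T_e,B^{\otimes j}\otimes y^{\otimes(e-2j)}\rangle ,$$
where the $c_{e,j}$ are positive combinatorial constants. By (H), $\|Q\|_2\lesssim d^{k/2}$, and hence $\mathbb E|Q|1_{\mathcal G^c}\lesssim1$. With (6.2) this gives
$$\mathbb EQ\ge-C.\tag{6.4}$$

The terms of the sum with $j=0$ have mean zero. By (6.3), the terms with $j=1$ contribute a positive constant times $\lambda\theta^m\langle T_m,w\rangle$.

For $j\ge2$, each derivative in (6.3) opens one leg of one copy of $B$. The mean of such a term is thus $\theta^e\lambda^j$ times a sum of a bounded number of quantities $c_{e,j}\langle T_e,M\rangle$, where
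$$M=\mathbb E[A_1\otimes\dots\otimes A_j].$$
Here $A_t=A_t(z)$ is $w$ with a set of legs $I_t\supset\{1,2\}$ left open and every other leg $i$ evaluated at $g^i$. We have $\sum_t|I_t|=e\le2h+1$. By the symmetry of $T_e$, we may assume that $|I_1|$ is the largest of the $|I_t|$, and that legs $1,2$ of $M$ are legs $1,2$ of $A_1$.

*2. We claim that $[M]\lesssim1$.* Put $A=A_1$ and $G=A_2\otimes\dots\otimes A_j$. Let $S$ be a set of legs of $M$ as in Definition 2. Split it into a set $S_1\subset I_1$ of legs of $A$ and a set $S_2$ of legs of $G$. View $A$ and $G$ as matrices with row legs $S_1$ and $S_2$. In the notation of Lemma 2 in the appendix,
$$\mathrm{row}_q(A)=\|w\|_{S_1,q},\qquad\mathrm{col}(A)=\|w\|_{I_1\setminus S_1}.$$
We always have $\mathrm{row}_\infty(A)\le1$.

*First case: $|I_t|\le h-1$ for all $t\ge2$.* Let $z'$ be an independent copy of $z$. By Hölder's inequality and (H),
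$$\|\Gamma(G)\|_2^2=\mathbb E\prod_{t\ge2}\langle A_t(z),A_t(z')\rangle^2\lesssim\prod_{t\ge2}\mathbb E\langle A_t(z),A_t(z')\rangle^2=\prod_{t\ge2}\|w\|_{I_t,4}^4\le1 .$$

- If $S_1$ contains exactly one of $1,2$, then $\mathrm{col}(A)\le1$ by (5.1). So (A.2) gives $\|M\|_S\lesssim1$.
- If $S_1\supset\{1,2\}$ and $|S_1|\le h-1$, then $\mathrm{row}_4(A)\le1$. The first bound in (A.3) gives $\|M\|_S\le\|M\|_{S,4}\lesssim1$.
- If $S_1\supset\{1,2\}$ and $|S_1|=h$, then $S_2$ is empty and $\mathrm{col}(G)^2=\|\Gamma(G)\|_\infty\lesssim1$. So (A.1) gives $\|M\|_S\lesssim1$.

*Second case: $|I_t|\ge h$ for some $t\ge2$.* Every $I_t$ has at least two elements and $e\le 2h+1$, so $j=2$ and $|I_2|=h$. Hence
$$\|\Gamma(G)\|_\infty=\|w\|_{I_2}^2\le1,\qquad\mathrm{row}_q(G)=\|w\|_{S_2,q},\qquad\mathrm{col}(G)=\|w\|_{I_2\setminus S_2}.$$

- Suppose that $S_1$ contains exactly one of $1,2$, so that $\mathrm{col}(A)\le1$. One of $S_2$ and $I_2\setminus S_2$ meets $\{1,2\}$, so one of $\mathrm{row}_\infty(G)$ and $\mathrm{col}(G)$ is at most $1$. Then (A.1) gives $\|M\|_S\le1$.
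- Suppose that $S_1\supset\{1,2\}$ and that $I_2\setminus S_2$ meets $\{1,2\}$. Then $\mathrm{col}(G)\le1$, and (A.1) gives $\|M\|_S\le1$. If also $|S|\le h-1$, the third bound in (A.3) gives $\|M\|_{S,4}\le1$.
- Suppose that both $S_1$ and $S_2$ contain $\{1,2\}$. Then both have at most $h-2$ elements, and the second bound in (A.3) gives $\|M\|_S\le\|M\|_{S,4}\le1$.

This proves the claim.

*3. Conclusion.* By the claim, the terms with $j\ge2$ contribute $O(\lambda^2\Lambda)$ to $\mathbb EQ$. Use (6.4) with both signs of $\lambda$, and take the supremum over $f$, $m$ and $w$. This gives
$$|\lambda|\theta^k\Lambda\le C(1+\lambda^2\Lambda).$$
With $\lambda=c'\theta^k$ and $c'$ small, we get $\Lambda\lesssim\theta^{-2k}\lesssim L^k$. □

#### 6.2.2. Proof of Theorem 4

Fix an integer $D\ge d^h$. Call a random tensor of order $2\le m\le k$ *admissible* if it has the form
$$w=D^{-1/2}\sum_{u=1}^DG_u\otimes b_u ,$$
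where the $G_u$ are independent standard Gaussian vectors of $\mathbb R^d$ and the deterministic tensors $b_u$ have Gram matrix at most $I$. Let $\Lambda$ be the supremum of $\mathbb E\sup_f|\langle T_m(f),w\rangle|$ over all $m$ and all admissible $w$. It is finite. It suffices to prove that $\Lambda\lesssim L^{k+1/2}$: one then takes $D=\dim F+d^h$ and completes an orthonormal basis of $F$ with zeros.

*1. Operator norms.* Let $S\ni1$ with $|S|=h$, and let $W_S$ be the corresponding matrix of $w$. View $b_u$ as a matrix with row legs $S\setminus\{1\}$. Then
$$\mathbb EW_SW_S^T=I\otimes D^{-1}\sum b_ub_u^T\preceq I,\qquad\mathbb EW_S^TW_S=\frac dD\sum b_u^Tb_u\preceq\frac{d^h}D\,I\preceq I.$$
The first bound holds because $\sum|b_u|^2\le D$. The second holds because $\sum_u\langle b_u,e_\alpha\otimes x\rangle^2\le|x|^2$ for each of the $d^{h-1}$ row indices $\alpha$. By (K),
$$\mathbb E\|w\|_S\lesssim\sqrt L.\tag{6.5}$$

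*2. A random point of the cube.* Let $\tau\in[-1,1]$ be an independent random variable with $\mathbb E\tau>0$ and $\mathbb E\tau^j=0$ for all odd $3\le j\le k$. To obtain one, add to the uniform density a small odd polynomial which is orthogonal to these powers but not to the first power. Put
$$z=(g^2,\dots,g^m),\quad y=g^2+\dots+g^m,\quad v=w(\cdot,z),\quad X=\theta(y+\lambda\tau v).$$
Each coordinate of $v$ is a Gaussian polynomial of degree $m$ and second moment at most $1$. So, by (H), (6.2) applies when $|\lambda|\le L^{-k/2}$.

Expand $\mathbb E[f(X)\mid w]$ in powers of $\lambda$. The constant term is $1$, and the linear term is $m!\,\lambda\theta^m\,\mathbb E\tau\,\langle T_m,w\rangle$. The other odd powers vanish. The even powers $j\ge2$ involve $\langle T_e,M_{e,j}\rangle$, where $M_{e,j}$ is
$$\mathbb E[v^{\otimes j}\otimes y^{\otimes(e-j)}\mid w]$$
with the entries having a repeated index set to zero. The symmetry $z\mapsto-z$ shows that only even $e$ contribute, so that $e\le2h$. Using both signs of $\lambda$, we obtain
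$$|\lambda|\theta^k\,\mathbb E\sup_f|\langle T_m,w\rangle|\lesssim1+\lambda^2\sum_{\substack{2\le j\le e\le2h\\ e,j\text{ even}}}\mathbb E\sup_f|\langle T_e,M_{e,j}\rangle|.\tag{6.6}$$

*3. The terms with $(e,j)\ne(2h,2)$.* Let $(z',y')$ be an independent copy of $(z,y)$, and put
$$\kappa=D^{-1}\sum_ub_u(z)b_u(z'),\qquad\Pi=\sum_{a_1,\dots,a_{e-j}\text{ distinct}}\ \prod_iy_{a_i}y'_{a_i}.$$
Then $\|\kappa\|_2\le D^{-1/2}$ and $\|\Pi\|_2\lesssim d^{(e-j)/2}$. Given $z$ and $z'$, the pairs $(v_a(z),v_a(z'))$ are independent over $a$, with covariance $\kappa$. Hence, by (H),
$$\mathbb E|M_{e,j}|^2\le d^j\,\mathbb E[\kappa^j\Pi]\lesssim d^{(e+j)/2}D^{-j/2}\le d^{(e+j-jh)/2}.$$
The exponent is nonpositive if $j=2$ and $e\le2h-2$. If $j\ge4$, then $h\ge2$ and $e+j-jh\le4-2h\le0$. Since $|T_e|\lesssim1$, all these terms of the sum in (6.6) are bounded.

*4. The term $(2h,2)$.* In (6.3), the two copies of $v$ must have the same legs opened. Otherwise some $g^i$ appears linearly and the mean is zero. Thus $\langle T_{2h},M_{2h,2}\rangle$ is a constant times
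$$\sum_{S\ni1,\ |S|=h}\langle T_{2h},W_SW_S^T\rangle.$$
The tensor $\mathbb EW_SW_S^T$ is supported on a diagonal, so it is orthogonal to $T_{2h}$. Let $w'$ be an independent copy of $w$. Jensen's inequality, the rotation $(w\pm w')/\sqrt2$ and the symmetry of $T_{2h}$ give
$$\mathbb E\sup_f|\langle T_{2h},W_SW_S^T\rangle|\le\mathbb E\sup_f|\langle T_{2h},W_SW_S^T-W'_SW_S'^T\rangle|=2\,\mathbb E\sup_f|\langle T_{2h},W_SW_S'^T\rangle| .$$
Given $w'$, the tensor $W_SW_S'^T=D^{-1/2}\sum G_u\otimes(b_uW_S'^T)$ is $\|w'\|_S$ times an admissible tensor of order $2h$. By (6.5), the last expectation is at most $C\sqrt L\,\Lambda$.

Therefore $|\lambda|\theta^k\Lambda\le C(1+\lambda^2\sqrt L\,\Lambda)$. Taking $\lambda=c'\theta^kL^{-1/2}$ gives $\Lambda\lesssim L^{k+1/2}$. □

#### 6.2.3. Proof of Proposition 3

Put $\delta=L^kr^{-1/2}$, and let $U\in\Delta_m$.

*1. One pair of legs.* Since $U$ is symmetric, Theorem 3 holds with any pair $J$ of legs in place of $\{1,2\}$. By duality, $U=\sum_SU_S$, where $S$ runs over the sets with $|S|\le h$ which meet $J$, and

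- $\|U_S\|_{S,4/3}\lesssim L^k$ if $J\subset S$ and $|S|\le h-1$;
- $\|U_S\|_{S,1}\lesssim L^k$ otherwise.

Let $V_{J,S}\subset(\mathbb R^d)^{\otimes S}$ be spanned by the leading left singular vectors of $U_S$. We keep $r^2$ of them in the first case and $r$ in the second (or all of them, if there are fewer). In both cases the discarded part has Euclidean norm $O(\delta)$. Therefore
$$\operatorname{dist}\Big(U,\ \sum_SV_{J,S}\otimes(\mathbb R^d)^{\otimes S^c}\Big)\lesssim\delta.\tag{6.7}$$

Since $|U_S|\lesssim L^k$, (6.7) survives if the projection on $V_{J,S}$ is changed by $r^{-1/2}$ in operator norm. The volumetric bound for matrices provides nets of this precision with log-cardinality $O(L\,d^{|S|}\dim V_{J,S})$. This is $O(Lrd^h)$ in both cases, because $r\le d$.

We may thus assume that the system $(V_{J,S})$ belongs to a fixed family of cardinality at most $\exp(CLrd^h)$. The spaces $E$ and $F$ will depend only on this system.

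*2. Local projections.* The sum of subspaces in (6.7) may be badly conditioned, so we work pointwise. Identify tensors isometrically with multilinear functions in the space $\mathbb H$ of square integrable functions of $m$ independent standard Gaussian vectors $x^1,\dots,x^m$.

Let $A$ be a set of one or two legs. A *local projection on $A$* is an operator on $\mathbb H$ of the following kind. For each value of the vectors outside $A$, it acts on functions of $x^A$ as the orthogonal projection on a space of multilinear forms of dimension $O(r^{|A|})$. This space may depend measurably on the vectors outside $A$. A local projection is a contraction.

Let $J=\{i,j\}$, and fix the value $z$ of the other vectors. Evaluate the elements of $V_{J,S}$ at $z$ along the legs in $S\setminus J$. According as $S\cap J$ is $\{i\}$, $\{j\}$ or $J$, the results span spaces $V_i(z),V_j(z)\subset\mathbb R^d$ of dimension $O(r)$ and a space $V_{ij}(z)$ of matrices of dimension $O(r^2)$.

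Every tensor in the sum in (6.7), evaluated at $z$, lies in
$$V_i\otimes\mathbb R^d+\mathbb R^d\otimes V_j+V_{ij}.$$
The orthogonal projection on this space is
$$P_{V_i}\otimes I+I\otimes P_{V_j}-P_{V_i\otimes V_j}+P_{V'_{ij}},$$
where $V_{ij}'$ is the image of $V_{ij}$ under the projection on $V_i^\perp\otimes V_j^\perp$. Hence, for each pair $J$, there are four local projections $\mathbf P$ on subsets of $J$ such that
$$\Big\|U-\sum\pm\mathbf PU\Big\|_{\mathbb H}\lesssim\delta.\tag{6.8}$$

*3. Iteration.* Consider a product $\mathbf K=\mathbf P_1\cdots\mathbf P_t$ of local projections on disjoint sets $A_1,\dots,A_t$, starting with the empty product. If at least two legs are not covered by these sets, choose a pair $J$ of such legs by a fixed rule. Use (6.8) to replace $\mathbf KU$ by $\sum\pm\mathbf K\mathbf PU$, at a cost $O(\delta)$. After a bounded number of steps,
$$\Big\|U-\sum\pm\mathbf KU\Big\|_{\mathbb H}\lesssim\delta,\tag{6.9}$$
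where the sum has a bounded number of terms and each $\mathbf K$ leaves at most one leg uncovered.

Each $\mathbf K$ is an integral operator in the covered vectors, with kernel $\prod_s\kappa_s$. Here $\kappa_s$ is the kernel of $\mathbf P_s$ at $(x^{A_s},g^{A_s})$. Its parameters are the integration variables $g$ on $A_1\cup\dots\cup A_{s-1}$ and the variables $x$ outside $A_1\cup\dots\cup A_s$.

Given its parameters, $\kappa_s$ is a Gaussian polynomial of degree at most $4$. Its second moment is the dimension of the range, which is $O(r^{|A_s|})$. By (H) and Hölder's inequality,
$$\mathbb E\prod_s\kappa_s^2\lesssim r^{|A_1|+\dots+|A_t|},\tag{6.10}$$
uniformly in the uncovered vector if there is one.

*4. Back to tensors.* Let $K$ be the compression of $\mathbf K$ to the multilinear functions. If all legs are covered, (6.10) bounds its Hilbert–Schmidt norm: $\|K\|_2^2\lesssim r^m$.

If leg $j$ is uncovered, then $K=\mathbb E[xx^T\otimes K(x)]$, where $x=x^j$ and $K(x)$ is a contraction on the other legs with $\|K(x)\|_2^2\lesssim r^{m-1}$. Write
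$$K=I\otimes\mathbb EK(x)+\mathbb E[(xx^T-I)\otimes K(x)].$$
By Bessel's inequality, the last term has squared Hilbert–Schmidt norm at most $2\,\mathbb E\|K(x)\|_2^2\lesssim r^{m-1}$.

Projecting (6.9) on the multilinear functions, we find
$$|U|\le C\delta+|K_0U|+\sum_{j=1}^m|(I_j\otimes K_j)U| .$$
Here $I_j$ is the identity on leg $j$, the operators $K_0,\dots,K_m$ have norm $O(1)$, $\|K_0\|_2^2\lesssim r^m$, and $\|K_j\|_2^2\lesssim r^{m-1}$ for $j\ge1$.

Let $E$ and $F_j$ be spanned by the right singular vectors of $K_0$ and $K_j$ whose singular values are at least $1/(2m+2)$. These spaces have the required dimensions, and the smaller singular values contribute at most $|U|/2$ in total. Since $U$ is symmetric, we may take $F=F_1+\dots+F_m$. □

### 6.3. Upper bounds

#### 6.3.1. Proof of Proposition 1

We first work with tensors. Put $\delta=L^{k+1}r^{-1/2}$. For $2\le m\le k$ and each pair $(E,F)$ of Proposition 3, take two sets of unit tensors.

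- The first is a $\frac12$-net of the unit sphere of $E$. Its log-cardinality is $O(r^k)$, and $|P_EU|\le2\max_w|\langle U,w\rangle|$ over this set.
- The second consists of the normalized nonzero points of a $\delta$-net of $(I\otimes P_F)\Delta_m$ in $\mathbb R^d\otimes F$. By Theorem 4 and (S), its log-cardinality can be taken $O(r(r^{k-1}+d^h))$. Over this set, $|(I\otimes P_F)U|\le2\delta+\max_w|\langle U,w\rangle|$.

For $m=1$, take a $\frac12$-net of the unit sphere of $\mathbb R^d$. For each $m$, the union $\mathcal T_m$ of these sets has log-cardinality $O(Lrd^h+r^k)$, and
$$|U|\lesssim\delta+\max_{w\in\mathcal T_m}|\langle U,w\rangle|\qquad(U\in\Delta_m).\tag{6.11}$$

Now let $s\in\mathcal A$. For $y\in[-1,1]^{pd}$, put
$$f_s(y)=\frac1\rho\int s(x)\prod_{i=1}^d\Big(1+\frac1{p\Phi}\sum_{j=1}^py_{ij}\varphi_j(x_i)\Big)\,dP^{\otimes d}(x).$$
Every factor is nonnegative, so $f_s\in\mathcal P_{k,pd}$. The coefficients of $f_s$ are those of $s/\rho$ in the basis of $S_k$, multiplied by $(p\Phi)^{-|I|}$. Therefore
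$$\|s-s'\|\lesssim\rho\sum_m|T_m(f_s)-T_m(f_{s'})|.$$
For the same reason, for each unit tensor $w$ we have $\rho\langle T_m(f_s),w\rangle=\langle s,t_w\rangle$ for some $t_w\in S_k$ with $\|t_w\|\le1$. Apply (6.11) in dimension $pd$, and let $\mathcal T$ consist of the functions $t_w$. □

#### 6.3.2. Proof of Theorem 1

The $K$ variables whose median is $\hat\beta_t$ are independent, with mean $\langle s,t\rangle$. By (6.1), their variance is
$$\frac K{\mu(\mathbb X)^2}\int t^2s\,d\mu\le\frac{K\|t\|_4^2\|s\|}{\mu(\mathbb X)}\le\sigma^2:=\frac{CK\rho^2}n .$$
Let $Z=\max_{t\in\mathcal T}|\hat\beta_t-\langle s,t\rangle|$. A median deviates by more than $u\sigma$ only if at least half of the variables do. By Chebyshev's inequality, for $u\ge4$,
$$\mathbb P(Z>u\sigma)\le|\mathcal T|\,2^Ku^{-K}\le(4/u)^3 .$$
Hence $\mathbb EZ^2\lesssim\sigma^2$. The definition of $\tilde s$ gives $\max_t|\langle\tilde s-s,t\rangle|\le2Z$, and Proposition 1 proves the first assertion.

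For $d^h\le n\le d^{k+1}$, take
$$r=\big\lfloor\min\{(n/d^h)^{1/2},\ n^{1/(k+1)}\}\big\rfloor,$$
which lies between $1$ and $d$. For every $n$, (6.1) shows that the estimator $0$ has risk $O(\rho^2)$ and that the projection estimator on $S_k$ has risk $O(\rho^2d^k/n)$. Finally, $\psi=1$ for $n\le d^h$ and $\psi=d^k/n$ for $n\ge d^{k+1}$. □

### 6.4. Lower bounds

A polynomial on $\{-1,1\}^d$ is identified with its multilinear extension, which has the same minimum on $[-1,1]^d$. To $f\in\mathcal P$ we associate the intensity
$$s_f(x)=\rho f\big(\varphi_1(x_1)/\Phi,\dots,\varphi_1(x_d)/\Phi\big)\in\mathcal A .$$
Its coefficients are those of $f$ multiplied by $\rho\Phi^{-|I|}$. We use a variant of Assouad's lemma [17].

**Lemma 1.** *Let $\mathcal C$ contain at least three quarters of $\{-1,1\}^M$, and let $n\delta^2\le1$. Let $f_\omega\in\mathcal P$, $\omega\in\mathcal C$, be bounded below by $1/2$ on the cube. Assume that $M$ fixed distinct monomials have coefficients $\delta\omega_1,\dots,\delta\omega_M$ in $f_\omega$. Assume also that the coefficient vectors of $f_\omega$ and $f_{\omega'}$ are at Euclidean distance $O(\delta)$ when $\omega$ and $\omega'$ differ in one sign. Then $R(\mathcal A)\gtrsim\rho^2M\delta^2$.*

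*Proof.* For two such neighbours, with intensities $s$ and $s'$, the Kullback–Leibler divergence is at most
$$\int\frac{(s-s')^2}{s'}\,d\mu\lesssim n\delta^2\le1.$$
So the two error probabilities of any test between them add up to at least $c$ [17, Theorem 2.2]. If they differ in the $i$-th sign, the two mean squared errors of any estimator of the $i$-th coefficient add up to at least $c\rho^2\delta^2$.

In each direction $i$, at least half of the edges of $\{-1,1\}^M$ have both ends in $\mathcal C$. Sum over these edges and over $i$, apply Bessel's inequality, and divide by $|\mathcal C|$. □

Fix $k$ disjoint groups of $b=\lfloor d/k\rfloor$ variables, and put $H=b^h$, so that $H\gtrsim d^h$. Let $X_1,\dots,X_H$ be the monomials with one variable from each of the first $h$ groups. Define $Y_1,\dots,Y_H$ in the same way from the next $h$ groups.

#### 6.4.1. Proof of Theorem 2

*1. Sums of squares.* Suppose that $n\le H^3$, and let $r=\lceil(n/H)^{1/2}\rceil\le H$. For $\omega\in\{-1,1\}^{r\times H}$, define on the discrete cube
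$$f_\omega=\frac12+\frac1{4r}\sum_{i=1}^r\Big(X_i+H^{-1/2}\sum_{j=1}^H\omega_{ij}Y_j\Big)^2 .$$
This polynomial has mean $1$ and degree at most $k$. The coefficient of $X_iY_j$ is $\delta\omega_{ij}$ with $\delta=1/(2r\sqrt H)$, and $n\delta^2\le1$. Flipping $\omega_{ij}$ changes $f_\omega$ by
$$\pm2\delta\,Y_j\Big(X_i+H^{-1/2}\sum_{j'\ne j}\omega_{ij'}Y_{j'}\Big),$$
whose norm is at most $2\sqrt2\,\delta$. Lemma 1 gives
$$R(\mathcal A)\gtrsim\rho^2/r\gtrsim\rho^2\min\{1,(d^h/n)^{1/2}\}.$$

*2. Bounded polynomials.* We use random signs, as in the Kahane–Salem–Zygmund construction. Keep $r=\min(b,\lceil n^{1/(k+1)}\rceil)$ variables in each group. Let $Q_\omega$ be the sum, with signs $\omega$, of the $r^k$ monomials having one of these variables from each group.

By Hoeffding's inequality and a union bound over $2^{kr}$ points, $\max|Q_\omega|\le C_0r^{(k+1)/2}$ for at least three quarters of the $\omega$. Apply Lemma 1 to $f_\omega=1+\delta Q_\omega$ with
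$$\delta=\min\{n^{-1/2},\ (2C_0)^{-1}r^{-(k+1)/2}\}.$$
For all $n>0$, this gives
$$R(\mathcal A)\gtrsim\rho^2\min\{r^k/n,\ 1/r\}\gtrsim\rho^2\min\{1,\ n^{-1/(k+1)},\ d^k/n\}.$$

For $n\le H^3$, the two bounds together prove the theorem. For $n>H^3$ the second one suffices, since then $(d^h/n)^{1/2}\lesssim n^{-1/3}\le n^{-1/(k+1)}$. □

#### 6.4.2. Proof of Proposition 2

For $a,a'\in\{-1,1\}^H$, let $s=s_f$, where on the discrete cube
$$f=\frac12+\frac1{4H}\Big(\sum a_iX_i+\sum a'_jY_j\Big)^2 .$$
Let $u_{ij}$ be the orthonormal basis function of $S_k$ corresponding to $X_iY_j$, and put $u=H^{-1}\sum a_ia'_ju_{ij}$. Then $\|u\|=1$ and $\langle s,u\rangle=\rho\Phi^{-2h}/2$.

Let $c_\lambda^2=\sum_{i,j}\langle u_{ij},e_\lambda\rangle^2$. Then $c_\lambda^2\le1$ and $\sum_\lambda c_\lambda^2\le H^2$. For independent uniform signs, (H) gives
$$\mathbb E\sum_\lambda\langle u,e_\lambda\rangle^4\lesssim H^{-4}\sum_\lambda c_\lambda^4\le H^{-2}.$$
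Fix signs for which $\sum_\lambda\langle u,e_\lambda\rangle^4\lesssim H^{-2}$.

Let $s_m$ and $u_m$ be the projections of $s$ and $u$ on the span of $\{e_\lambda,\lambda\in m\}$. By the Cauchy–Schwarz inequality, $\|u_m\|^2\lesssim|m|^{1/2}/H$. Therefore
$$\rho\lesssim\langle s,u\rangle\le\|s-s_m\|+\|s\|\,\|u_m\|\le\|s-s_m\|+C\rho\,(|m|/H^2)^{1/4}.$$
So for every $m$, either $\|s-s_m\|\gtrsim\rho$ or $|m|\gtrsim H^2$. Since $s\ge\rho/2$,
$$\mathbb E\|\hat s_m-s\|^2=\|s-s_m\|^2+\sum_{\lambda\in m}\int\frac{e_\lambda^2\,s\,d\mu}{\mu(\mathbb X)^2}\ge\|s-s_m\|^2+\frac{\rho^2|m|}{2n},$$
and the proposition follows. □

## A. A matrix lemma

For a random matrix $A$ with square integrable entries, put
$$\mathrm{row}_q(A)=\|(\mathbb EAA^T)^{1/2}\|_q,\qquad\mathrm{col}(A)=\|\mathbb EA^TA\|_\infty^{1/2}.$$
Let $\Gamma(A)$ be the matrix of second moments of the entries of $A$. All norms in this appendix are Schatten norms.

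**Lemma 2.** *Let $A$ and $G$ be two such random matrices on the same probability space, and let $M=\mathbb E[A\otimes G]$. Then*
$$\|M\|_\infty\le\min\{\mathrm{row}_\infty(A)\,\mathrm{col}(G),\ \mathrm{col}(A)\,\mathrm{row}_\infty(G)\},\tag{A.1}$$
$$\|M\|_\infty^2\le\mathrm{row}_\infty(A)\,\mathrm{col}(A)\,\|\Gamma(G)\|_2,\tag{A.2}$$
$$\|M\|_4^2\le\mathrm{row}_4(A)^2\,\min\big\{\|\Gamma(G)\|_2,\ \mathrm{row}_4(G)^2,\ \mathrm{col}(G)\,\|\Gamma(G)\|_\infty^{1/2}\big\}.\tag{A.3}$$

*Proof.* Expand $A=\sum\alpha_uZ_u$ and $G=\sum\beta_uZ_u$ along a finite orthonormal family of random variables $Z_u$. Then $M=\sum\alpha_u\otimes\beta_u$.

Inequality (A.1) follows from $\|\sum x_uy_u\|_\infty^2\le\|\sum x_ux_u^T\|_\infty\|\sum y_u^Ty_u\|_\infty$, applied to the two factorizations of $\alpha_u\otimes\beta_u$.

For (A.2) we use U. Haagerup's Cauchy–Schwarz inequality ([6], see also [14, Chapter 7]):
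$$\Big\|\sum\alpha_u\otimes\beta_u\Big\|_\infty^2\le\Big\|\sum\alpha_u\otimes\alpha_u\Big\|_\infty\Big\|\sum\beta_u\otimes\beta_u\Big\|_\infty .$$
The first factor is bounded by (A.1). The second is at most $\|\sum\beta_u\otimes\beta_u\|_2=\|\Gamma(G)\|_2$.

For (A.3), note that $M^TM=\sum_{u,v}\alpha_u^T\alpha_v\otimes\beta_u^T\beta_v$ and $\sum_{u,v}\|\alpha_u^T\alpha_v\|_2^2=\mathrm{row}_4(A)^4$. Summing over the blocks of $M^TM$ gives
$$\|M\|_4^2=\|M^TM\|_2\le\mathrm{row}_4(A)^2\,\nu,\qquad\nu=\sup_{\sum c_{uv}^2\le1}\Big\|\sum c_{uv}\beta_u^T\beta_v\Big\|_2 .$$
The Cauchy–Schwarz inequality gives $\nu\le\mathrm{row}_4(G)^2$.

By the singular value decomposition of $(c_{uv})$, the sum defining $\nu$ can also be written $\sum_sc_s\gamma_s^T\gamma'_s$. Here $\sum c_s^2\le1$, and $(\gamma_s)$, $(\gamma_s')$ are orthogonal transforms of the family $(\beta_u)$. Their Gram matrices have the same nonzero eigenvalues as $\Gamma(G)$. Hence the norm of this sum is at most
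$$\sum_s|c_s|\,\|\gamma_s\|_2\|\gamma_s'\|_2\le\Big(\sum\|\gamma_s\|_2^4\Big)^{1/4}\Big(\sum\|\gamma'_s\|_2^4\Big)^{1/4}\le\|\Gamma(G)\|_2 .$$
It is also at most
$$\Big\|\sum\gamma_s^T\gamma_s\Big\|_\infty^{1/2}\Big(\sum c_s^2\|\gamma_s'\|_2^2\Big)^{1/2}\le\mathrm{col}(G)\,\|\Gamma(G)\|_\infty^{1/2}.\qquad\square$$
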